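\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Reg}{\mathcal{S}}
\newcommand{\kN}{k_{\mathrm{N}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\SRG}{SRG}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{\bf \LARGE Simultaneous Stabilization with a Prescribed Scaled
Relative Graph and the Minimum Stabilizing Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized circle criterion certifies that all operators with a given
Scaled Relative Graph (SRG) stabilize a plant. We ask when some such operator
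does, for real, rational, strictly proper plants with one input and one output.
The SRG is confined to a finite intersection of open disks centered on the real
axis and open vertical half-planes. We prove that if each of finitely many plants
is incrementally stabilized by its own causal nonlinear operator in this region,
then one linear periodic operator in the same region stabilizes all of them, at
any prescribed decay rate. We then compare the minimum stabilizing gain with a
lower bound read from shifted Nyquist diagrams. For unstable plants of order $n$,
the worst-case ratio is $e^{\Theta(\sqrt n)}$. The bound is exact for a class of
plants that includes all those with real poles and no zeros.
\end{abstract}

\section{Introduction}

A Nyquist diagram shows which constant gains stabilize a Linear Time Invariant
(LTI) plant. Scaled Relative Graphs (SRGs)~\cite{ryu,chaffey} bring this picture
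to nonlinear feedback, and Krebbekx, T\'oth and Das~\cite{ktd,ktd2} extended it to
unstable plants by adding the encirclement count to the SRG. Their generalized
circle criterion allows a general operator in the feedback path. It applies,
however, only when a constant gain inside the SRG bound already stabilizes the
plant. It leaves open which unstable plants can be stabilized at all by an
operator whose SRG lies in a given region.

This question is difficult for LTI controllers. A stable controller exists only
under parity interlacing~\cite{youla}. Its minimum gain, also called the robust
instability radius, is known for special classes of plants and is otherwise
bracketed by bounds~\cite{hara,hara2}. Whether three plants have a common
controller is rationally undecidable~\cite{blondel}. Periodic controllers can
stabilize any finite family of plants~\cite{kpt,kabamba}, but these designs do
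not respect a limit on the controller gain. In the other direction, classical
instability theorems~\cite{brockett,takeda} give gains below which no operator
can stabilize a plant. They do not say how much gain suffices.

In this paper, we obtain two results for real, rational, strictly proper
Single-Input Single-Output (SISO) plants. The first concerns regions that are
finite intersections of disks and half-planes. A finite family of plants has a
common incrementally stabilizing controller in the region if and only if each
member has one, and the common controller can be taken linear and periodic
(Theorem~\ref{thm:family}). Thus not knowing which member is present costs no
gain or phase. The second is a converse to the small-gain instability theorem.
The minimum stabilizing gain of a plant of order $n$ exceeds a graphical lower
bound by at most a factor $e^{O(\sqrt n)}$, and this order is attained
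(Theorem~\ref{thm:gain}). For LTI controllers no such factor exists, since a plant
that violates parity interlacing has no stable LTI controller.

The proofs use several known ideas. Permuting eigendirections in order to
equalize growth rates is due to Bonatti, D\'iaz and Pujals~\cite{bdp}. The gap
between eigenvalue moduli that prevents this is central to the theory of open
matrix semigroups~\cite{sanmartin} and of dominated splittings~\cite{bochi}.
Shifted Nyquist diagrams are used in dominance analysis~\cite{miranda}, and the
exponent $\sqrt n$ arises as in Newman's rational approximation of
$|x|$~\cite{newman}.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:obstruction}
derives the graphical lower bound. Families of plants are treated in
Section~\ref{sec:family} and the minimum gain in Section~\ref{sec:gain}.
Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusion}
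lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Conventions}

For a real $N\times N$ matrix $M$, we write $\mu_1(M)\ge\dots\ge\mu_N(M)$ for the
moduli of its eigenvalues. We say that $M$ has a \emph{tie at level $\ell$} if
$\mu_\ell(M)=\mu_{\ell+1}(M)$. A \emph{plant} is a nonzero, strictly proper, real
rational function $G=\mathsf b/\mathsf a$, with $\mathsf a,\mathsf b$ coprime and
$\mathsf a$ monic. Its order is $n=\deg\mathsf a$, and $(A,B,C)$ is a minimal
realization with state $x$. The largest real part of a pole of $G$ is $\sigma_0$.

\subsection{Signals, Systems and Stability}

Signals are real and defined on $[0,\infty)$. We denote the $L_2$ norm by
$\norm{\cdot}$, truncation at time $\tau$ by $P_\tau$, and set
$\norm{y}_\sigma:=\norm{e^{-\sigma t}y}$. All operators are causal and map $0$ to
$0$. They may be nonlinear and time-varying. The gain of $\phi$ on $L_2$ is
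$\gamma(\phi)$ and its incremental gain is $\Gamma(\phi)$. By causality,
$\norm{P_\tau\phi y}\le\gamma(\phi)\norm{P_\tau y}$. Integrating the square of this
inequality against $2\sigma e^{-2\sigma\tau}d\tau$ gives
\begin{equation}\label{eq:weighted}
\norm{\phi y}_\sigma\le\gamma(\phi)\norm{y}_\sigma,\qquad\sigma\ge0,
\end{equation}
and likewise for increments.

We study the Lur'e system
\begin{equation}\label{eq:lure}
y=Ge,\qquad e=r-\phi(y),
\end{equation}
with $\Gamma(\phi)<\infty$. The gain of $G$ in $\norm{\cdot}_\sigma$ tends to zero
as $\sigma\to\infty$. By the contraction principle, \eqref{eq:lure} therefore has
a unique solution on each finite interval, and it depends causally on $r$. We say
that $\phi$ \emph{stabilizes} $G$ if the closed loop $T:r\mapsto y$ satisfies
$\Gamma(T)<\infty$. The \emph{minimum stabilizing gain} is
\[
k_*(G):=\inf\{\Gamma(\phi)\mid\phi\text{ stabilizes }G\}.
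\]

\subsection{Scaled Relative Graphs}

The set $\SRG(\phi)$ consists of the points
$(\norm{\delta u}/\norm{\delta y})e^{\pm j\angle(\delta y,\delta u)}$, where
$\delta y=y-y'\neq0$ and $\delta u=\phi y-\phi y'$ for $y,y'\in L_2$. To a real
quadratic form $w(y,u)=c_2u^2+c_1uy+c_0y^2$ we associate the function
$w(z)=c_2|z|^2+c_1\re z+c_0$. If $z$ is the point generated by
$(\delta y,\delta u)$, then $\int w(\delta y,\delta u)\,dt=\norm{\delta y}^2w(z)$.

\begin{definition}
A \emph{region} is a nonempty set
$\Reg=\{z\mid w(z)<0\ \text{for all }w\in\mathcal W\}$, where $\mathcal W$ is a
nonempty finite set of forms with $c_2\ge0$. An operator $\phi$ is
\emph{admissible} if the closure of $\SRG(\phi)$ is a compact subset of $\Reg$.
\end{definition}

Every nonempty finite intersection of open disks centered on $\R$ and open
vertical half-planes is a region, and every region meets $\R$. Admissibility means
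that $\Gamma(\phi)<\infty$ and, for some $\eta>0$,
\begin{equation}\label{eq:iqc}
\int w(\delta y,\delta u)\,dt\le-\eta\norm{\delta y}^2,\qquad w\in\mathcal W.
\end{equation}
Since $w(0,u)\ge0$, causality implies that \eqref{eq:iqc} also holds on each
interval $[0,\tau]$. For $\Reg=\{|z|<k\}$, admissibility means $\Gamma(\phi)<k$.

\section{An Obstruction to Stabilization}\label{sec:obstruction}

The pitfall identified in~\cite{ktd} is that an unstable system may have an SRG of
finite radius. This radius does carry information: its reciprocal is a lower bound
on the gain needed to stabilize the system. The same holds after a shift of the
imaginary axis. For $\sigma_0>0$, define
\begin{equation}\label{eq:kN}
\kN(G):=\sup_{0\le\sigma\le\sigma_0}\
\frac{1}{\sup_{\omega\in\R}|G(\sigma+j\omega)|},
\end{equation}
where $1/\infty=0$. The following is a weighted form of the small-gain instability
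theorem~\cite{takeda}.

\begin{proposition}\label{prop:lower}
If $\sigma_0>0$, $\Gamma(\phi)<\infty$ and $\gamma(\phi)<\kN(G)$, then some
$r\in L_2$ produces $y\notin L_2$. In particular, $k_*(G)\ge\kN(G)$.
\end{proposition}

\begin{proof}
Choose $\sigma\in[0,\sigma_0)$ such that $g:=\sup_\omega|G(\sigma+j\omega)|$ obeys
$g\gamma(\phi)<1$. Choose $e_0\in L_2$, supported in $[0,1]$, whose Laplace
transform is nonzero at a rightmost pole of $G$. Then $\norm{Ge_0}_\sigma=\infty$.
For $\tau\ge1$, apply
\begin{equation}\label{eq:input}
r=P_\tau\big(e_0+\phi(Ge_0)\big).
\end{equation}
This gives $e=e_0$ up to time $\tau$ and $e=-\phi(y)$ afterwards. If $y\in L_2$,
then $e\in L_2$, and Plancherel's theorem and \eqref{eq:weighted} yield
\[
\norm{y}_\sigma\le g\norm{e}_\sigma
\le g\norm{e_0}_\sigma+g\gamma(\phi)\norm{y}_\sigma .
\]
This bounds $\norm{y}_\sigma$ independently of $\tau$, whereas
$\norm{y}_\sigma\ge\norm{P_\tau Ge_0}_\sigma\to\infty$.
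\end{proof}

\section{Simultaneous Stabilization in a Region}\label{sec:family}

\subsection{Main result}

\begin{theorem}\label{thm:family}
Let $\Reg$ be a region and let $G_1,\dots,G_m$ be plants. The following are
equivalent.
\begin{enumerate}
\item[a.] Each $G_i$ is stabilized by some admissible operator.
\item[b.] For every $\lambda\ge0$, one admissible linear periodic operator
stabilizes all of $G_1,\dots,G_m$, and the unforced closed-loop states are
$O(e^{-\lambda t})$.
\end{enumerate}
\end{theorem}

Taking disks centered at zero, we see that the minimum gain for the whole family
is $\max_ik_*(G_i)$. The proof occupies the next three subsections.

\subsection{Periodic Controllers}

Fix integers $q\ge0$ and $\tau\ge1$. A \emph{block} of length $\tau$ is a bounded
causal linear operator $\Delta:(y,\xi)\mapsto(u,v)$ on $L_2([0,\tau];\R^{1+q})$,
where $y$ and $u$ are scalar. It is \emph{admissible} if, for some $\eta>0$,
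\begin{equation}\label{eq:block}
\int_0^\tau\big(w(y,u)+2\xi^\top v\big)dt\le-\eta\norm{(y,\xi)}^2
\end{equation}
for all $(y,\xi)$ and all $w\in\mathcal W$. The admissible blocks of a given length
form a convex set, which is open in the operator norm. It contains the constant
matrix $\diag(\kappa,-\alpha I_q)$ for all $\kappa\in\Reg\cap\R$ and $\alpha>0$.

We connect a block to a plant by $e=-u$ and $\dot\xi=v$. The system from $(u,v)$ to
$(y,\xi)$ has state $(x,\xi)$ and the minimal realization
\[
\mathbf A=\diag(A,0),\quad\mathbf B=\diag(-B,I),\quad\mathbf C=\diag(C,I).
\]
On $[0,\tau]$, let $\mathbf G$, $\mathbf O$ and $\mathbf R$ be its maps from input
to output, from initial state to output, and from input to final state. The
weighted contraction argument of Section~\ref{sec:prelim} shows that
$I-\Delta\mathbf G$ and $I-\mathbf G\Delta$ have causal inverses. The closed-loop
transition matrix is
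\[
M_G(\Delta)=e^{\mathbf A\tau}+\mathbf R(I-\Delta\mathbf G)^{-1}\Delta\mathbf O.
\]
Running two admissible blocks in succession gives an admissible block and
multiplies the transition matrices.

\begin{lemma}\label{lem:periodic}
Repeating an admissible block $\Delta$, with $\dot\xi=v$ and $\xi(0)=0$, defines an
admissible linear periodic operator $\phi:y\mapsto u$. If $\mu_1(M_G(\Delta))<1$,
then $\phi$ stabilizes $G$.
\end{lemma}

\begin{proof}
Sum \eqref{eq:block} over any number of periods and use $\int2\xi^\top v\,dt\ge0$.
On that horizon,
\[
\int w(y,u)\,dt\le-\eta(\norm{y}^2+\norm{\xi}^2).
\]
Also $\norm{u}\le\norm{\Delta}(\norm{y}+\norm{\xi})$ and
$w(y,u)\ge-|c_1uy|-|c_0|y^2$. Hence $\norm{\xi}$ and $\norm{u}$ are bounded by a
constant times $\norm{y}$, uniformly in the horizon, and \eqref{eq:iqc} follows.
Viewed once per period, the closed loop is a discrete-time system with state
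matrix $M_G(\Delta)$ and bounded input, output and feedthrough operators. It has
finite gain if $\mu_1(M_G(\Delta))<1$.
\end{proof}

\begin{lemma}\label{lem:open}
Consider the admissible blocks of a fixed length.
\begin{enumerate}
\item[a.] For every plant $G$, the map $M_G$ is open.
\item[b.] If $q=1$ and $G_1,\dots,G_m$ are distinct plants, then the derivative of
$(M_{G_1},\dots,M_{G_m})$ is surjective on a dense set of blocks.
\end{enumerate}
\end{lemma}

\begin{proof}
The derivative of $M_G$ in the direction $E$ is
\[
\mathbf R(I-\Delta\mathbf G)^{-1}\,E\,(I-\mathbf G\Delta)^{-1}\mathbf O.
\]
Every bounded $E$ from signals on $[0,\tau/2]$ to signals on $[\tau/2,\tau]$ is
causal. By observability and causal invertibility, the factor to the right of $E$
is injective when observed on $[0,\tau/2]$. By controllability, the factor to the
left is surjective on signals supported in $[\tau/2,\tau]$. The derivative is thus
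surjective, which proves a.

For b, a constant block is a first-order controller $\mathsf n/\mathsf d$, with
closed-loop polynomials $\mathsf a_i\mathsf d+\mathsf b_i\mathsf n$. A common root
of two of these is either a common root of $\mathsf n$ and $\mathsf d$, or one of
the finitely many roots of $\mathsf a_i\mathsf b_{i'}-\mathsf a_{i'}\mathsf b_i$.
A generic constant block avoids both cases, so some admissible constant block
makes the $m$ closed-loop spectra pairwise disjoint. By the Hautus test, the
parallel connection of these $m$ closed loops is controllable and observable. The
argument for a then shows that the joint derivative is surjective at this block.
Fix directions $E$ whose images form a basis. The corresponding determinant is
analytic along the segment from this block to any other admissible block, so it
has only finitely many zeros there.
\end{proof}

\begin{lemma}\label{lem:linearize}
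If an admissible operator stabilizes $G$, then some admissible block with $q=0$
has $\mu_1(M_G(\Delta))<1$.
\end{lemma}

\begin{proof}
Let $\phi$ be the operator and fix a large integer $\tau$. A Lipschitz map between
separable Hilbert spaces is G\^ateaux differentiable at some
point~\cite[Thm.~6.42]{bl}. Let $\Psi$ be such a derivative of $\phi\circ G$ on
$L_2[0,\tau]$. Then $\norm{\Psi e}\le\Gamma(\phi)\norm{Ge}$. For each $t$, the range
of $G$ contains all smooth signals supported in $(t,\tau]$. Therefore
$\Delta_0Ge:=\Psi e$ extends to a bounded causal operator $\Delta_0$. Taking limits
of difference quotients shows that $\Delta_0$ is an admissible block and that
\begin{equation}\label{eq:lingain}
\norm{Ge}\le\Gamma(T)\norm{e+\Delta_0Ge},\qquad e\in L_2[0,\tau].
\end{equation}

Let $\Delta$ be the compression of $\Delta_0$ to $[1,\tau]$. Given $x_1\in\R^n$,
steer the plant from $0$ to $x(1)=x_1$ with an input of norm $O(|x_1|)$, and then
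close the loop with $\Delta$. We have $e+\Delta_0y=P_1e+\Delta_0P_1y$, so
\eqref{eq:lingain} gives $\norm{y}+\norm{e}=O(|x_1|)$, uniformly in $\tau$.
Observability on unit intervals gives $\sum_{t=1}^{\tau-1}|x(t)|^2=O(|x_1|^2)$.
Sum this over an orthonormal basis of initial states. For large $\tau$, there is an
integer $t\ge2$ for which the transition matrix from $1$ to $t$ has norm less than
one. The compression of $\Delta$ to $[1,t]$ is the required block. It is admissible
because $w(0,u)\ge0$.
\end{proof}

\subsection{Equalizing Growth Rates}

In this subsection, $\Sigma$ is a nonempty open set of tuples $M=(M_1,\dots,M_m)$
of real $N_i\times N_i$ matrices, closed under componentwise multiplication.

\begin{lemma}\label{lem:normal}
For each $M\in\Sigma$ there is an $h\in\Sigma$ whose components are diagonalizable
with positive eigenvalues, such that $h_i$ has every tie of $M_i$, and
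$\det h_i<1$ whenever $|\det M_i|<1$.
\end{lemma}

\begin{proof}
Each $M_i$ is similar to a direct sum of companion matrices. We perturb their
characteristic polynomials. Replace zero roots by roots of one small common
modulus. Move nonreal roots along their circles in conjugate pairs. Split repeated
real roots into conjugate pairs, leaving at most one copy. In this way each
polynomial acquires simple roots with arguments in $\pi\mathbb Q$, and no nonzero
modulus changes. For a small perturbation the tuple stays in $\Sigma$, and a
suitable power of it is the required $h$.
\end{proof}

\begin{lemma}\label{lem:equalize}
Suppose that for each $i$ and each $1\le\ell<N_i$, some $M\in\Sigma$ has a tie at
level $\ell$ in $M_i$. Suppose also that some $M\in\Sigma$ has $|\det M_i|<1$ for
all $i$. Then some $M\in\Sigma$ has $\mu_1(M_i)<1$ for all $i$.
\end{lemma}

\begin{proof}
Call a tuple \emph{regular} if each component has distinct positive eigenvalues.
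Its \emph{frame} is the list of eigenlines of each component, ordered by decreasing
eigenvalue. By Lemma~\ref{lem:normal} and openness, there is a regular
$g\in\Sigma$ with $\det g_i<1$ for all $i$.

\emph{Step 1: for regular $f,h\in\Sigma$, some element of $\Sigma$ maps the frame of
$f$ to that of $h$.} Write the components of $c\in\Sigma$ as matrices from the
eigenbases of $f$ to those of $h$. For generic $c$ they factor as $c=LDU$, with $L$
unit lower triangular, $D$ diagonal and invertible, and $U$ unit upper triangular.
As $k\to\infty$, we have $L_k:=h^kLh^{-k}\to I$ and $U_k:=f^{-k}Uf^k\to I$. For large
$k$, all three factors in
\[
(hL_k^{-1})\,(h^kcf^k)\,(U_k^{-1}f)=h^{k+1}Df^{k+1}
\]
belong to $\Sigma$, and the product is diagonal.

\emph{Step 2: adjacent lines can be exchanged.} Fix $i$ and $\ell$, and apply
Lemma~\ref{lem:normal} to the corresponding tie to obtain $h^0\in\Sigma$. Choose
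eigenbases ordered by nonincreasing eigenvalue. A small change of the eigenvalues
gives a regular $h\in\Sigma$ with this frame. Let $Z$ rotate the plane of basis
vectors $\ell$ and $\ell+1$ in component $i$ by $\pi/(2k)$ and fix all other basis
vectors. Then $Z$ commutes with $h^0$, and $h^0Z\in\Sigma$ for large $k$. The element
$(h^0Z)^k$ exchanges these two lines of the frame of $h$ and fixes the others. By
Step 1, some element of $\Sigma$ does the same to the frame of $g$.

\emph{Step 3.} Products of exchanges give a $c\in\Sigma$ that permutes the lines of
the frame of $g$ cyclically in every component. The same is true of
$M=cg^k\in\Sigma$. Hence $M_i^{N_i}=\pm(\det c_i)(\det g_i)^kI$, and $\mu_1(M_i)<1$
for large $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:family}}

Only the implication from a to b needs proof, and we may assume that the plants
are distinct. Take $q=1$. Let $\mathcal M$ be the set of tuples
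$(e^{\lambda\tau}M_{G_i}(\Delta))_i$, over all lengths $\tau$ and all admissible
blocks. It is closed under multiplication. Let $\Sigma$ consist of the invertible
tuples in the interior of $\mathcal M$. Then $\Sigma$ is open and closed under
multiplication. By Lemma~\ref{lem:open}.b it is dense in $\mathcal M$.

Fix $i$ and a level $\ell$, which is at most the order of $G_i$. By
Lemmas~\ref{lem:linearize} and~\ref{lem:open}.a, some admissible block $\Delta$ with
$q=0$ has an invertible transition matrix $M$ for $G_i$ with $\mu_1(M)<1$. Choose
$\alpha>0$ with $e^{-\alpha\tau}=\mu_\ell(M)$. The admissible block
$\diag(\Delta,-\alpha)$ then gives a tie at level $\ell$ for $G_i$.

We make this tie persistent. The projection of $\mathcal M$ onto component $i$ is
open by Lemma~\ref{lem:open}.a. By Lemma~\ref{lem:normal}, it contains a
diagonalizable matrix with positive eigenvalues and the same tie. Perturb this
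matrix so that eigenvalues $\ell$ and $\ell+1$ form a nonreal conjugate pair whose
modulus differs from that of all the others. Every nearby matrix has a tie at level
$\ell$. By density, so does component $i$ of some element of $\Sigma$.

Finally, the block $\diag(\kappa,-\alpha)$ with $\alpha$ large makes all
determinants smaller than one, and density gives such an element of $\Sigma$.
Lemma~\ref{lem:equalize} now provides an admissible block with
$\mu_1(M_{G_i}(\Delta))<e^{-\lambda\tau}$ for all $i$. Lemma~\ref{lem:periodic}
completes the proof.\hfill$\blacksquare$

\subsection{A Root-Locus Criterion}

An admissible constant block is a realization of an LTI controller of order $q$.
List its closed-loop poles as $p_1,p_2,\dots$, by decreasing real part.

\begin{proposition}\label{prop:gap}
If no admissible operator stabilizes $G$, then there is an $\ell\in\{1,\dots,n\}$
such that every admissible constant block, of any order, satisfies
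\begin{equation}\label{eq:gap}
\re p_\ell\ge0,\qquad\re p_\ell>\re p_{\ell+1}.
\end{equation}
The second condition is void if there are only $\ell$ poles.
\end{proposition}

\begin{proof}
For each $q\ge1$, apply Lemma~\ref{lem:equalize} with $m=1$ to the set of all
transition matrices. This set is open, contains matrices of small determinant, and
by Lemma~\ref{lem:periodic} contains none with $\mu_1<1$. So there is a level at
which no tie occurs. That level is at most $n$, as $\diag(\kappa,-\alpha I_q)$ with
large $\alpha$ shows. Hence one level $\ell$ works for infinitely many $q$.

Pad a given constant block to such a larger order by adding decoupled stable
modes, which preserves admissibility. Placing these modes far to the left gives
$\re p_\ell>\re p_{\ell+1}$. If $\re p_\ell<0$, placing one of them at $\re p_\ell$
instead would produce a tie at level $\ell$.
\end{proof}

We call $p_1,\dots,p_\ell$ the \emph{leading} poles. By \eqref{eq:gap}, along a
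continuous path of admissible constant blocks, a continuous branch of poles is
either always leading or never leading. A rightmost pole is leading, and a pole in
the open left half-plane is not. This proves the following.

\begin{corollary}\label{cor:locus}
Let $\kappa(t)\in\Reg\cap\R$ and $s(t)\in\C$ be continuous on $[0,1]$, with $s(t)$ a
root of $\mathsf a+\kappa(t)\mathsf b$. If $s(0)$ is a rightmost root of
$\mathsf a+\kappa(0)\mathsf b$ and $\re s(1)<0$, then an admissible operator
stabilizes $G$.
\end{corollary}

\begin{remark}
Only one branch of the root locus has to reach the left half-plane. All other
unstable poles may remain unstable for every constant gain in $\Reg$.
\end{remark}

\begin{corollary}\label{cor:exact}
If $\sigma_0>0$ is itself a pole of $G$, then
\begin{equation}\label{eq:realbound}
\kN(G)\le k_*(G)\le\max_{0\le\sigma\le\sigma_0}1/|G(\sigma)|.
\end{equation}
Both inequalities are equalities if the maximum is attained at a $\sigma$ with
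$|G(\sigma)|=\sup_\omega|G(\sigma+j\omega)|$. This holds in particular if $G$ has
real poles and no zeros.
\end{corollary}

\begin{proof}
Let $k$ exceed the maximum. Apply Corollary~\ref{cor:locus} in $\{|z|<k\}$, with $s$
running along $\R$ from $\sigma_0$ to a small negative number and
$\kappa=-1/G(s)$. The rest follows from Proposition~\ref{prop:lower}
and~\eqref{eq:kN}.
\end{proof}

\section{The Minimum Stabilizing Gain}\label{sec:gain}

\subsection{Main result}

\begin{theorem}\label{thm:gain}
There are absolute constants $C_0,c>0$ such that the following hold for plants
with $\sigma_0>0$.
\begin{enumerate}
\item[a.] If $G$ has order $n$, then
\[
\kN(G)\le k_*(G)\le15000\,e^{\pi\sqrt{6n}}\,\kN(G).
\]
\item[b.] If each line $\re s=\sigma\in(0,\sigma_0]$ contains a segment of length
$\sigma$ on which $|G|\ge g>0$, then $k_*(G)\le C_0/g$, whatever the order of $G$.
\item[c.] For all large $n$, some plant of order at most $n$ has
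$k_*(G)\ge e^{c\sqrt n}\,\kN(G)$.
\end{enumerate}
\end{theorem}

\subsection{The Upper Bounds}

The next lemma shows that a plant which cannot be stabilized with unit gain is
bounded on some vertical line by an absolute constant, except near six points.

\begin{lemma}\label{lem:six}
Suppose that $\sigma_0>0$ and that no operator with $\Gamma(\phi)<1$ stabilizes $G$.
Then there are $\sigma_*\in(0,\sigma_0]$ and points $z_1,\dots,z_6$ on the line
$\re s=\sigma_*$ such that the rational function
\begin{equation}\label{eq:H}
H(s):=G(s)\prod_{i=1}^6\frac{s-z_i}{s-z_i-2\sigma_*}
\end{equation}
satisfies $|H|\le20$ on that line.
\end{lemma}

\begin{proof}
\emph{Step 1: leading points.} Call a stable real rational $K$ with
$\norm{K}_\infty<1$ a \emph{contraction}. By the strict bounded real
lemma~\cite{boyd}, for any realization of $K$ with Hurwitz state matrix there is a
$P\succ0$ that makes $u^2-y^2+2\xi^\top P\dot\xi$ negative definite in $(y,\xi)$.
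After a change of coordinates, the realization is thus an admissible block for the
unit disk, and Proposition~\ref{prop:gap} applies.

For $\re s\ge0$, say that $K$ \emph{places} $s$ if $\mathsf a(s)+\mathsf b(s)K(s)=0$.
The leading poles are the $\ell$ rightmost such zeros, so they do not depend on the
realization. If two contractions place $s$, so do their convex combinations. Hence,
whether $s$ is leading does not depend on the contraction that places it. By
\eqref{eq:gap}, two points with equal real parts that are placed by the same
contraction are either both leading or both not.

\emph{Step 2: interpolation.} Put $\vartheta(s):=|\im s|/|s|$. For nonreal $s$ and
$z\in\C$, the stable real function
\begin{equation}\label{eq:interp}
\Psi_{s,z}(p):=\re z-\frac{\im z}{\tan(\frac12\arg s)}\cdot\frac{|s|-p}{|s|+p}
\end{equation}
satisfies $\Psi_{s,z}(s)=z$ and depends continuously on $(s,z)$. For $\re s\ge0$, its
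norm is at most $3|z|/\vartheta(s)$. Consequently, if $|G(s)|\vartheta(s)>3$, all
points near $s$ are closed-loop poles for a continuous family of contractions. They
are then all leading or all not.

\emph{Step 3: one point on each line.} For $\sigma\in(0,\sigma_0]$, let $Q(\sigma)$ be
the supremum of $|G|\vartheta$ over the nonreal points of the line $\re s=\sigma$. On
this line, $\vartheta(s)\ge|s-\sigma|/|s-3\sigma|$. If $Q(\sigma)\le20$ for some
$\sigma$, the lemma holds with $\sigma_*=z_1=\dots=z_6=\sigma$. So assume $Q>20$
throughout.

If the line contains a pole of $G$, call it $s_\sigma$ and put $K_\sigma=0$.
Otherwise, choose $s_\sigma$ on the line with $|G|\vartheta\ge\frac34Q(\sigma)$, and
let $K_\sigma$ be the interpolant \eqref{eq:interp} with value $-1/G(s_\sigma)$. In
both cases $K_\sigma$ is a contraction that places $s_\sigma$, and
\begin{equation}\label{eq:pin}
\norm{K_\sigma}_\infty\le4/Q(\sigma),\qquad|G(s_\sigma)|\ge15.
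\end{equation}
The points $s_\sigma$ lie in a bounded set because $G$ is strictly proper. The point
$s_{\sigma_0}$ is leading.

\emph{Step 4: not all $s_\sigma$ are leading.} Suppose they are, and let $s_0$ be a
limit point as $\sigma\downarrow0$. Then $s_0$ is imaginary and $|G(s_0)|\ge15$. We
claim that all points near $s_0$ are closed-loop poles for a continuous family of
contractions. For $s_0\neq0$, this is Step 2. For $s_0=0$, use
$K_s(p)=a_s+b_sp/(\delta+p)$, with real $a_s,b_s$ determined by $K_s(s)=-1/G(s)$. The
coefficient
\[
b_s=\im(-1/G(s))\big/\im\big(s/(\delta+s)\big)
\]
extends continuously to real $s$ near zero, with $b_0=\delta\,(-1/G)'(0)$ and
$a_0=-1/G(0)$. For small $\delta>0$, these $K_s$ are contractions for $s$ near zero.
The claim implies that some pole in the open left half-plane is leading, contrary
to \eqref{eq:gap}.

\emph{Step 5: the transition line.} Since $(0,\sigma_0]$ is connected, there is a
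line $\re s=\sigma_*\in(0,\sigma_0]$ containing a limit $\zeta_1$ of leading points
$s_\sigma$ and a limit $\zeta_2$ of nonleading ones. Define the real all-pass
function
\[
B_\zeta(p):=\frac{(p-\zeta)(p-\bar\zeta)}{(p+\zeta)(p+\bar\zeta)}.
\]
We claim that
\begin{equation}\label{eq:star}
|G(s)|\,\vartheta(s)^2\,|B_{\zeta_1}(s)B_{\zeta_2}(s)|\le20
\end{equation}
at every nonreal $s$ on this line that is not a pole of $G$. Suppose $s$ violates
\eqref{eq:star}. Along either sequence, put $s'=\sigma+j\im s$ and
\[
K=K_\sigma+B_{s_\sigma}\Psi_{s',z},\qquad
z=\frac{-1/G(s')-K_\sigma(s')}{B_{s_\sigma}(s')}.
\]
Then $K$ places both $s_\sigma$ and $s'$. From \eqref{eq:pin} and
$Q(\sigma)\ge|G(s')|\vartheta(s')$, we obtain
\[
\norm{K}_\infty\le\frac{4+3+12}{|G(s')|\,\vartheta(s')^2\,|B_{s_\sigma}(s')|},
\]
which is eventually less than one. By Step 1, $s'$ is leading exactly when
$s_\sigma$ is. So $s$ is a limit of both leading and nonleading points, which
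contradicts Step 2.

Take $\sigma_*,\sigma_*,\zeta_1,\bar\zeta_1,\zeta_2,\bar\zeta_2$ as the points $z_i$.
On the line we have $|s+\bar z_i|=|s-z_i-2\sigma_*|$, so \eqref{eq:star} gives
$|H|\le20$.
\end{proof}

\emph{Proof of Theorem~\ref{thm:gain}.a and b:} The lower bound is
Proposition~\ref{prop:lower}. Let $0<k<k_*(G)$ and apply Lemma~\ref{lem:six} to $kG$.

For b, the points $z_i$ take at most five distinct values. The given segment on
$\re s=\sigma_*$ therefore contains a point at distance at least $\sigma_*/10$ from
all of them. There, each of the six factors in \eqref{eq:H} has modulus at least
$1/21$. Hence $kg\le20\cdot21^6$.

For a, multiply $H$ by $(s-p)/(s-2\sigma_*+\bar p)$ for each pole $p$ of $G$ with
$\re p<\sigma_*$, counted with multiplicity. These factors have modulus one on the
line, and the product is analytic and bounded to its left. By the maximum
principle it is bounded there by $20$. Put $d_p=1-\re p/\sigma_*>0$. On the line
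$\re s=(1-D)\sigma_*$, with $0<D\le1$, it follows that
\begin{equation}\label{eq:newman}
k|G(s)|\le20\Big(\frac3D\Big)^6\prod_p\frac{D+d_p}{|D-d_p|}.
\end{equation}
Average the logarithm of the right-hand side over $D\in[e^{-\Lambda},1]$, with the
probability measure $dD/(\Lambda D)$. Since
\[
\int_0^\infty\log\frac{D+d}{|D-d|}\,\frac{dD}{D}=\frac{\pi^2}{2}\qquad(d>0),
\]
the average is at most $\log(20\cdot3^6)+3\Lambda+n\pi^2/(2\Lambda)$. Choose
$\Lambda=\pi\sqrt{n/6}$. On some line $\re s=\sigma\in[0,\sigma_0]$ we then have
$k|G|\le14580\,e^{\pi\sqrt{6n}}$. By \eqref{eq:kN}, this proves a.\hfill$\blacksquare$

\subsection{Sharpness}

For rapidly growing signals, a gain bound on $\phi$ is almost a pointwise bound. A
pointwise bounded feedback cannot drive a suitable second-order system out of the
positive quadrant, however large the gain of that system is. We combine such a
system with a small term that is large on all the remaining vertical lines.

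\emph{Proof of Theorem~\ref{thm:gain}.c:} Let $R\ge100$. Choose an integer $J$ such
that $L=2^J$ satisfies $R^5\le L<2R^5$. Put $\varepsilon=1/(8R^3\sqrt L)$, and let $N$
be the least integer with $\varepsilon3^N\ge R$. Define $G(s)=F(s-L)$, where
\begin{align*}
F(p)&=\frac{R}{10}\,\frac{p}{p^2-1}
+\varepsilon\big(W(p-j\nu)+W(p+j\nu)\big),\\
W(p)&=\frac{1}{1+p/(2L)}\prod_{i=0}^{J}\Big(\frac{2^i-p}{2^i+p}\Big)^{N}.
\end{align*}
This is a real plant of order $O(\log^2R)$, with $\sigma_0=L+1$.

For $\sigma\in[-1,1]$, the first term of $F$ has modulus at least $R/20$ at
$\sigma+j$. For $\sigma\in[-L,-1]$, we have $|W(\sigma)|\ge3^N$, so
$\varepsilon W(p-j\nu)$ has modulus at least $R$ at $p=\sigma+j\nu$. In both cases
the other terms tend to zero uniformly as $\nu\to\infty$. Fixing a large $\nu$ gives
$\kN(G)\le40/R$. It remains to prove $k_*(G)\ge1$, because $\log R$ can then be taken
proportional to $\sqrt n$.

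Let $\Gamma(\phi)<\infty$ and $\gamma(\phi)\le1$. Write $\bar y=e^{-Lt}y$ and
$\bar e=e^{-Lt}e$. Then $\bar y=x_1+d$, where
\[
\dot x_1=x_2+\tfrac{R}{10}\bar e,\quad\dot x_2=x_1,\quad
|d(t)|\le2\varepsilon\sqrt L\,\norm{P_t\bar e}.
\]
The last bound holds because the impulse response of $W$ has norm $\sqrt L$. Apply
the input \eqref{eq:input}, with $e_0=e^{Lt}$ on $[0,1]$. For $1\le t\le\tau$, we have
$x_2=\frac R{10}(\cosh t-\cosh(t-1))$ and $|d|\le1$. Put $\rho=x_1/x_2$, and choose
$\tau$ so large that $\frac12<\rho(\tau)<2$, $x_2(\tau)>R$, and
$|\bar y|\le2x_2(\tau)$ on $[0,\tau]$. We claim that
\begin{equation}\label{eq:cone}
1/R<\rho<R,\qquad|d|<x_2/R
\end{equation}
for all $t\ge\tau$.

Suppose that \eqref{eq:cone} first fails at $t_1$. On $[\tau,t_1]$ we have
$\dot x_2\ge x_2/R$ and $|\bar y|\le2Rx_2$. The gain bound on $\phi$ shows that
\[
\beta(t):=e^{-2Lt}\Big(\int_0^ty^2-\int_\tau^te^2\Big)\ge0.
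\]
Moreover, $\dot\beta\le\bar y^2-\bar e^2$ and $\beta\le2R^2x_2^2/L$. Thus
\[
\norm{P_t\bar e}^2\le1+\beta(\tau)+\int_\tau^t\bar y^2\le4R^3x_2(t)^2,
\]
which gives
\begin{equation}\label{eq:dsmall}
|d|\le x_2/(2R).
\end{equation}
So $\rho(t_1)$ must equal $1/R$ or $R$.

Let $I\subset[\tau,t_1]$ be an interval on which $\rho\le\bar\rho$. Integrating
$\frac{d}{dt}(\beta/x_2^2)\le(\bar y^2-\bar e^2)/x_2^2$ gives
\[
\int_I\frac{\bar e^2}{x_2^2}\le|I|\Big(\bar\rho+\frac1R\Big)^2+\frac{2R^2}{L}.
\]
The Cauchy--Schwarz inequality, the estimate $X\sqrt{|I|}\le|I|/4+X^2$ and
$L\ge R^5$ then yield
\begin{equation}\label{eq:push}
\int_I\frac{R|\bar e|}{10x_2}\le|I|\Big(\frac{R\bar\rho}{10}+0.35\Big)+\frac1{50R}.
\end{equation}
Now use $\dot\rho=1-\rho^2+R\bar e/(10x_2)$. If $\rho(t_1)=1/R$, let $I$ run from the
last time at which $\rho=2/R$ to $t_1$. By \eqref{eq:push}, the change of $\rho$ over
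$I$ is at least
\[
|I|\,(1-4/R^2-0.55)-1/(50R)>-1/R,
\]
a contradiction. If $\rho(t_1)=R$, let $I$ start at the last time at which
$\rho=R/2$. The change is then at most
\[
|I|\,(1.35-R^2/4+R^2/10)+1/(50R)<R/2,
\]
again a contradiction.

Hence \eqref{eq:cone} and \eqref{eq:dsmall} hold for all $t\ge\tau$. They give
$\bar y\ge x_2/(2R)\ge\frac12$, so $y\notin L_2$ although
$r\in L_2$.\hfill$\blacksquare$

\section{Examples: Plants with Unstable Poles}\label{sec:examples}

First consider the plant $G(s)=\frac{3}{(s-2)(s/10+1)}$ of~\cite{ktd}, and suppose
that the sign of the actuator is unknown. No proper LTI controller stabilizes both
$G$ and $-G$. Indeed, the two monic closed-loop polynomials take opposite values at
$s=2$, so one of them has a root in $[2,\infty)$. Corollary~\ref{cor:exact} gives
$k_*(\pm G)=2/3$. By Theorem~\ref{thm:family}, for every $k>2/3$ one periodic
controller with gain below $k$ stabilizes both plants. In the same way, any gain
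above one suffices for any finite set of plants $\pm1/(s-1)^n$.

Next, consider
\[
G(s)=\frac1{s-1}+\frac1{(s-\frac12)^2+10^4},
\]
which has a weakly coupled unstable resonance. On the circle of radius $\frac14$
about $\frac12+100j$, we have $|G|<1/33$. By Rouch\'e's theorem, a stable LTI
controller needs a gain of at least $33$. The second term of $G$ has modulus at
most $0.02$ on the imaginary axis and at most $10^{-4}$ on $[0,1]$. Therefore
\eqref{eq:realbound} gives $0.98\le k_*(G)\le1.001$. The gain required by the real
pole is essentially enough to stabilize the resonance as well.

\section{Conclusion and Outlook}\label{sec:conclusion}

For strictly proper rational SISO plants, stabilizing a finite family within an SRG
region reduces to stabilizing its members one at a time. The minimum stabilizing
gain is determined by shifted Nyquist diagrams up to a worst-case factor
$e^{\Theta(\sqrt n)}$.

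We have not obtained an exact formula for $k_*$ for every plant. The constants in
Theorem~\ref{thm:gain} are large, and the optimal constant in the exponent is
unknown. Our controllers are time-varying and have memory within each period, and
we give no bound on that period or on the closed-loop gain. Bounding these
quantities, and replacing finite families by compact ones, are the next steps
towards a design method.

\end{document}
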